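# An $\tilde O(n^{1/(2B)})$ Approximation and Integrality Gap for Disjoint Paths and Unsplittable Flow in Acyclic Graphs with Capacities at Least $B$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated maximum edge-disjoint path problem (EDP) in $n$-node directed graphs in which every arc has capacity at least an integer $B$. For directed acyclic graphs we prove that the multicommodity flow relaxation has integrality gap $\tilde O(n^{1/(2B)})$, and we give a randomized polynomial-time algorithm with this ratio. The bound known before for $B\ge 2$ was $O(n^{1/B})$, so the exponent is halved. For $B=1$, Chekuri, Khanna and Shepherd proved that the gap is $\Theta(\sqrt n)$. Our bound extends to unsplittable flow in acyclic graphs when every demand is at most $1/B$ times the minimum capacity. For capacitated EDP in arbitrary directed graphs with $B\ge2$ we prove the weaker bound $O(n^{1/(B+1)})$.

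**Key words and phrases:** edge-disjoint paths, unsplittable flow, congestion, approximation algorithm, integrality gap, directed acyclic graphs

## 1 Introduction

An instance of *capacitated EDP* consists of a directed graph $G$ with $n$ nodes, positive integer arc capacities $c(e)$, and $k$ ordered pairs $(s_i,t_i)$ of distinct nodes with weights $w_i\ge0$. We wish to choose pairs of maximum total weight and connect each by a directed path, so that no arc $e$ lies on more than $c(e)$ paths. In the *unsplittable flow problem* (UFP), pair $i$ also has a demand $d_i$, and $c(e)$ bounds the total demand routed through $e$. Throughout, $B$ is a positive integer with $c(e)\ge B$ for every arc. Routing with congestion $B$ in a graph with unit capacities is a special case. Logarithms are to base 2, and $\tilde O$ hides a fixed power of $\log n$.

We first recall what is known about the multicommodity flow relaxation. Chekuri, Khanna and Shepherd [7] proved that its integrality gap is $O(\sqrt n)$ in undirected graphs and in directed acyclic graphs (DAGs); see also Nguyen [17]. When unit capacities are allowed this matches the grid example of [11], and in DAGs it is NP-hard to achieve a ratio of $n^{1/2-\varepsilon}$ [5].

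Larger capacities make the problem easier. Randomized rounding [18] and related methods give the bound $O(n^{1/B})$ [2, 3, 15, 19], or $O(m^{1/(B+1)})$ in terms of the number $m$ of arcs. For $B=2$ the first bound is still $\sqrt n$. In undirected graphs this was improved by Kawarabayashi and Kobayashi [14], and Chuzhoy and Li [9] obtained a polylogarithmic ratio with congestion 2. In directed graphs, Chuzhoy, Guruswami, Khanna and Talwar [8] showed that the gap is $n^{\Omega(1/B)}$ for $B$ up to order $\log n/\log\log n$. To our knowledge $O(n^{1/B})$ has remained the best upper bound in terms of $n$ for $B\ge2$, even in DAGs. We show that in DAGs the correct bound is at most the $B$-th root of $\sqrt n$, up to logarithmic factors.

**Theorem 1.1.** *Let $\Lambda=\min\{k,\sqrt n\}\log^{14}n$. For capacitated EDP in DAGs with all capacities at least $B$, the integrality gap of the flow relaxation is $O(\Lambda^{1/B})$ for unit weights and $O(\Lambda^{1/B}\log n)$ for arbitrary weights. In particular it is $\tilde O(n^{1/(2B)})$. The implied constants are absolute, and a randomized polynomial-time algorithm attains these ratios in expectation.*

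This is a polynomial improvement for every fixed $B\ge2$. For example, the bound for $B=2$ drops from $O(\sqrt n)$ to $\tilde O(n^{1/4})$. For $B=1$ the theorem of [7] is sharper by a polylogarithmic factor. Grouping demands by size, as in [15], extends our result to UFP.

**Corollary 1.2.** *For UFP in DAGs with $\max_i d_i\le \min_e c(e)/B$, the integrality gap of the flow relaxation is $\tilde O(n^{1/(2B)})$.*

When directed cycles are present we obtain a smaller improvement. Its proof is a short adaptation of the distinction between short and long flow paths made in [6, 7].

**Theorem 1.3.** *For capacitated EDP in arbitrary directed graphs with all capacities at least $B\ge2$, the integrality gap of the flow relaxation is $O(n^{1/(B+1)})$.*

The $n$ in the bound $n^{1/B}$ comes from a union bound over the arcs of a path. We reroute the fractional solution, at most doubling its congestion, so that an average path has only $\tilde O(\sqrt n)$ arcs whose capacity needs to be checked. This is Theorem 3.1.

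The closest precedents for that theorem bound how often paths need to merge. They arise in distance and reachability preservers [1, 10] and in network coding on acyclic networks [13, 16]. From this work we take the idea of exchanging segments between two paths that meet twice. Those results do not bound the load that different commodities jointly place on an arc, which is the main difficulty here. We also use the method of moving to an extreme point, familiar from Beck and Fiala [4].

Section 2 fixes notation and proves the lemmas on which the rerouting rests. Section 3 proves Theorem 1.1 and Corollary 1.2, and Section 4 proves Theorem 1.3.

## 2 Preliminaries

Graphs may have parallel arcs. A *cycle* is a cycle of the underlying undirected graph. Once a cycle $C$ is oriented, $\chi_C$ denotes its signed incidence vector. A *circulation* is a real vector on the arcs, of either sign, that is conserved at every node. We write $z_+=\max\{z,0\}$.

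**The relaxation:** Let $\mathcal P_i$ be the set of paths from $s_i$ to $t_i$. The relaxation is

$$
\max\sum_i w_i\sum_{P\in\mathcal P_i}f(P)\quad\text{s.t.}\quad \sum_{P\in\mathcal P_i}f(P)\le1\ \ \forall i,\qquad \sum_i\sum_{P\in\mathcal P_i:\,e\in P}f(P)\le c(e)\ \ \forall e,\qquad f\ge0 .
$$

For UFP, the terms of pair $i$ in the capacity constraints are multiplied by $d_i$. We denote the optimum by OPT. The *load* of an arc is the amount of flow, or the number of paths, on it. The *congestion* is the maximum load.

### 2.1 Perturbing a multiflow in an acyclic graph

Let $D=(V,E)$ be a DAG without isolated nodes, with $K$ commodities. Each commodity has its own source, which no arc enters, and its own sink, which no arc leaves. Let $X\subseteq\mathbb R^E$ be the polytope of load vectors of multiflows that send one unit of every commodity. For $x\in X$ put

$$\mathcal L(x)=\{\delta:\ x+\varepsilon\delta\in X\text{ and }x-\varepsilon\delta\in X\text{ for some }\varepsilon>0\}.$$

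This is a linear space of circulations. If no load is too small, it contains nearly all circulations, however large $D$ is.

**Lemma 2.1.** *Suppose that $x\in X$ and $x_e\ge\tau>0$ for all $e\in E$.*

*(a) Any family of arc-disjoint cycles has at most $2K^2/\tau^2$ members $C$ with $\chi_C\notin\mathcal L(x)$.*

*(b) The codimension of $\mathcal L(x)$ is at most $|V|+2K^2/\tau^2$ in $\mathbb R^E$, and at most $K+2K^2/\tau^2$ in the space of circulations.*

*Proof.* Among the path flows $\mu$ that send one unit of each commodity and have load vector $x$, choose one maximizing $-\sum_P\mu(P)\ln\mu(P)$. Let $\phi_i(e)$ and $\phi_i(v)$ be the amounts of commodity $i$ on arc $e$ and at node $v$, and let $x_v=\sum_i\phi_i(v)\ge\tau$. Define probability vectors on the commodities by $p_i(e)=\phi_i(e)/x_e$ and $p_i(v)=\phi_i(v)/x_v$. For $e=(u,v)$ let

$$\theta_e=\tfrac12\|p(e)-p(u)\|_1+\tfrac12\|p(e)-p(v)\|_1 .$$

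We claim that

$$\sum_e\theta_e\le 2K^2/\tau^2. \tag{1}$$

Let $e\ne e'$ be arcs leaving a node $v$. Consider source-sink paths $P\ni e$ and $R\ni e'$ that meet again after $v$. Exchange their segments between $v$ and their next common node. This gives paths $P'\ni e'$ and $R'\ni e$ for the same commodities as $P$ and $R$, respectively. Repeating the exchange restores $P$ and $R$.

We have $\mu(P)\mu(R)=\mu(P')\mu(R')$. Otherwise, by symmetry, assume that the left side is larger. Moving $\varepsilon$ units from $P$ to $P'$ and from $R$ to $R'$ preserves all loads. The derivative of the objective at $\varepsilon=0$ is $\ln\frac{\mu(P)\mu(R)}{\mu(P')\mu(R')}$, which is positive (possibly infinite). This is a contradiction.

Now $\phi_i(e)x_{e'}$ is the sum of $\mu(P)\mu(R)$ over all paths $P\ni e$ of commodity $i$ and all paths $R\ni e'$. Let $b_i(e,e')$ be the part of this sum in which $v$ is the last common node of $P$ and $R$. The exchange shows that

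$$\phi_i(e)x_{e'}-\phi_i(e')x_e=b_i(e,e')-b_i(e',e).$$

Two paths in a DAG have at most one last common node. Hence the numbers $b_i(e,e')$, over all $i,v,e,e'$, add up to at most $K^2$.

Summing the left side of the last display over the arcs $e'$ leaving $v$ gives $x_ex_v(p_i(e)-p_i(v))$. Therefore the sum of $\|p(e)-p(\mathrm{tail}(e))\|_1$ over all arcs is at most $2K^2/\tau^2$. Reversing the arcs gives the same bound for heads, and (1) follows.

We use two further observations. First, if $\phi_i$ is positive on every arc of a cycle $C$, then $\phi_i\pm\varepsilon\chi_C$ is a flow for small $\varepsilon$, and so $\chi_C\in\mathcal L(x)$. Second, probability vectors $q^0,\dots,q^r$ satisfy

$$\sum_i\min_jq^j_i\ \ge\ 1-\tfrac12\sum_{j=1}^r\|q^{j-1}-q^{j}\|_1, \tag{2}$$

because $q_i^0-\min_jq_i^j\le\sum_j(q_i^{j-1}-q_i^j)_+$.

For (a), apply (2) to the nodes and arcs around $C$. If $\sum_{e\in C}\theta_e<1$, then some commodity is positive on all of $C$, and $\chi_C\in\mathcal L(x)$. Now use (1).

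For (b), choose $E'\subseteq E$ such that the vectors supported on $E'$ form a complement of $\mathcal L(x)$ in $\mathbb R^E$. Fix a commodity $i$ and a number $z>0$. The arcs $e=(u,v)\in E'$ with $\min\{p_i(u),p_i(e),p_i(v)\}>z$ form a forest, by the first observation. Their number is thus at most the number of nodes $v$ with $p_i(v)>z$.

Integrate over $z$, sum over $i$, and apply (2). This gives $\sum_{e\in E'}(1-\theta_e)\le|V|$, so $|E'|\le|V|+2K^2/\tau^2$. Finally, every component of $D$ contains a source, so the circulations have codimension at least $|V|-K$ in $\mathbb R^E$. □

### 2.2 Merge-split graphs

A *merge-split graph* is a DAG in which every node is of one of four types:

- a *source* has in-degree 0 and out-degree 1;
- a *sink* has in-degree 1 and out-degree 0;
- a *merge node* has in-degree at least 2 and out-degree 1;
- a *split node* has in-degree 1 and out-degree at least 2.

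Sources and sinks are *terminals*. A *flow* is a nonnegative vector on the arcs that is conserved at all other nodes. A *trunk* is an arc that goes from a source or merge node to a sink or split node. Distinct trunks are node-disjoint, and every non-terminal meets at least two arcs that are not trunks.

**Lemma 2.2.** *In any flow, each arc that is not a trunk carries at most as much as some trunk. The inequality is strict if the flow is positive on all arcs.*

*Proof.* The tail of such an arc is a split node, or its head is a merge node. In the first case pass to the arc entering the tail, and keep moving backward as long as the tail is a split node. This ends at a trunk. No step decreases the flow, and each step increases it if the flow is positive. The second case is symmetric. □

For an even integer $\ell\ge2$, set $\kappa=\ell^2/32$ and

$$Q(\delta)=\kappa\sum_{a\text{ trunk}}\delta_a^2-\sum_{a}\delta_a^2 .$$

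The next lemma says that a large merge-split graph has many circulations that are small on the trunks, or else many short cycles containing just one trunk.

**Lemma 2.3.** *Let $\sigma\ge1$ be an integer. Let $H$ be a merge-split graph with at most $2\sigma$ terminals and with $N\ge2^{14}\ell\sigma$ arcs. Let $T$ be a set of at most $N/128$ trunks. In polynomial time we can find one of the following:*

*(a) a space of circulations vanishing on $T$, of dimension greater than $\sigma$, on which $Q\le0$;*

*(b) more than $\sigma$ node-disjoint cycles, each consisting of one trunk and at most $2\ell$ arcs that are not trunks.*

*Proof.* Let $Z$ be the space of circulations vanishing on $T$. Diagonalize $Q$ on $Z$ by congruence. Either we obtain (a), or $Q$ is positive definite on a subspace $W$ of codimension at most $\sigma$ in $Z$. Assume the latter.

Let $F$ be the spanning subgraph formed by the arcs that are not trunks. The circulations of $F$ lie in $Z$, and $Q$ is negative definite on them. They therefore form a space of dimension at most $\sigma$. Consequently $\sum_v(\deg_F(v)-2)\le2\sigma$, and the same sum over the non-terminals is at most $6\sigma$.

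Call a non-terminal *plain* if its degree in $F$ is 2. A plain node meets exactly one trunk. There are at most $8\sigma$ nodes that are not plain. Their degrees add up to at most $20\sigma$ in $F$, and to at most $28\sigma$ in $H$. It follows that:

- there are at least $(2N-28\sigma)/3\ge N/2$ plain nodes;
- in $F$ they induce at most $10\sigma$ paths and at most $\sigma$ cycles;
- $F$ has at most $9\sigma$ components.

Cut these paths and cycles into node-disjoint *segments*, each an undirected path with $2\ell$ arcs, discarding the remainders. We obtain at least $N/(6\ell)-11\sigma\ge N/(8\ell)$ segments. If more than $\sigma$ segments each contain both ends of some trunk, we have (b). Assume that this is not so. We will derive a contradiction.

Call a segment *good* if it does not contain both ends of a trunk, and at most $\ell/2$ of its nodes meet $T$. At most $4|T|/\ell\le N/(32\ell)$ segments fail the second condition. So the number $r$ of good segments satisfies $r\ge N/(16\ell)\ge640\sigma$.

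For $\delta\in Z$, let $\hat\delta$ be its restriction to the trunks outside $T$. Consider the $j$th good segment $v_0,\dots,v_{2\ell}$, and let $\delta_i$ be the signed amount that $\delta$ sends along it from $v_{i-1}$ to $v_i$. Up to sign, $\delta_{i+1}-\delta_i$ is the value of $\delta$ on the trunk at $v_i$. Hence

$$\sum_{i=\ell+1}^{2\ell}\delta_i-\sum_{i=1}^{\ell}\delta_i=\sum_{i=1}^{2\ell-1}\min\{i,2\ell-i\}\,(\delta_{i+1}-\delta_i)=\langle a_j,\hat\delta\rangle \tag{3}$$

for a vector $a_j$ that does not depend on $\delta$ and is supported on the trunks meeting the segment. At least $\ell/2$ entries of $a_j$ have absolute value at least $\ell/2$. Thus $\ell^3/8\le\|a_j\|_2^2\le2\ell^3$.

The positive semidefinite matrix $J=\sum_ja_ja_j^{\mathsf T}$ has rank at most $r$ and trace at least $r\ell^3/8$. Each trunk meets at most two segments, so by Cauchy–Schwarz the operator norm of $J$ is at most $4\ell^3$.

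A vector on the trunks outside $T$ extends to a member of $Z$ exactly when its net flow into each component of $F$ is zero. Therefore $\hat W=\{\hat\delta:\delta\in W\}$ has codimension at most $9\sigma+\sigma$. The quadratic form $J$, restricted to $\hat W$, has rank at most $r$ and trace at least

$$r\ell^3/8-10\sigma\cdot4\ell^3\ge r\ell^3/16 .$$

So some $\delta\in W$ has $\|\hat\delta\|_2=1$ and $\sum_j\langle a_j,\hat\delta\rangle^2\ge\ell^3/16$. By (3) and Cauchy–Schwarz, the left side is at most $2\ell\sum_{a\in F}\delta_a^2$. Hence $\sum_{a\in F}\delta_a^2\ge\kappa$, and $Q(\delta)<0$. This contradicts the choice of $W$. □

## 3 Proof of Theorem 1.1

A set $A$ of arcs *guards* a family of paths if, for each arc $e$ used by the family, there is an arc $e'\in A$ that lies on every path through $e$. If a subfamily has load at most $B$ on the arcs of $A$, then it has load at most $B$ everywhere.

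**Theorem 3.1.** *Let $\nu\ge2$, $L=\lceil\log\nu\rceil$ and $M=5600L^3$. Suppose we are given $K\le\nu$ paths with congestion at most $M$ in a DAG $G$ with $n\le\nu$ nodes. In expected polynomial time we can replace them by paths with the same ends and congestion at most $2M$, guarded by a set of $O(K\min\{K,\sqrt n\}L^8)$ arcs.*

We prove Theorem 3.1 in Sections 3.1 and 3.2 and apply it in Section 3.3. The parameters are

$$\eta=400L^2,\qquad \tau=\frac1{200M},\qquad h=\min\{K,\lceil\sqrt n\,\rceil\},\qquad S=\frac{3Kh}{\tau^2}.$$

Note that $M=14\eta L$. If $\xi$ is a sum of independent indicators with mean at most $2M$, then Bernstein's inequality gives

$$\Pr[\xi\ge\mathbb E\xi+\eta]\le e^{-\eta^2/(6M)}\le e^{-4L}\le\frac1{4\nu^2}. \tag{4}$$

Extend each path by a new source and a new sink of its own, and regard it as a commodity of demand one. Divide the commodities into $\lceil K/h\rceil$ *groups* of size at most $h$. The squares of the group sizes add up to at most $Kh$.

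The rerouting proceeds in rounds. Each round builds a multiflow on the arcs currently in use and then *samples* it: every commodity independently picks one path from a decomposition of its unit flow. At most $\nu^2$ arcs of $G$ are in use. By (4), with probability at least $3/4$ no sampled load exceeds the corresponding fractional load by more than $\eta$. Each round will require one more event of probability at least $3/4$, and we repeat the sampling until both hold.

We keep an upper bound $u$ on the congestion, with $u=M$ at the start. The first stage has at most $2L$ rounds, each of which adds $\eta$ to $u$. The second has at most $4L$ rounds, each of which adds $3\eta$. Thus all loads, fractional or sampled, remain at most $M+14\eta L=2M$.

### 3.1 Separating the groups

An *incidence* is a pair $(g,e)$ such that some path of group $g$ uses arc $e$. An arc is *shared* if it has at least two incidences. Let $\omega$ be the number of incidences minus the number of arcs in use. The shared arcs number at most $\omega$, and together they have at most $2\omega$ incidences.

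The first stage ends when $\omega\le4S$. Suppose that $\omega>4S$. Then there are at least two groups, so $h=\lceil\sqrt n\,\rceil$.

Let $D_g$ be the union of the paths of group $g$, and let $\bar x^g\ge1$ be their load vector on $D_g$. Let $X_g$ be the polytope of Section 2.1 for this group in $D_g$. Compute a vertex $(x^g)_g$ of the polytope

$$x^g\in X_g\ \text{ and }\ x^g\ge\tau\bar x^g\quad\text{for all }g,\qquad \sum_gx^g=\sum_g\bar x^g .$$

Call $(g,e)$ *live* if $x^g_e>\tau\bar x^g_e$, and let $n_e$ be the number of live incidences of $e$. We claim that $\sum_e(n_e-1)_+\le S$.

The left side is the dimension of the space of tuples $(\delta^g)_g$ that are supported on live incidences and satisfy $\sum_g\delta^g=0$. Since we are at a vertex, no nonzero tuple of this kind has $\delta^g\in\mathcal L(x^g)$ for all $g$. There are at most $2K/h$ groups, and each $D_g$ has at most $n+2h\le3h^2$ nodes. By Lemma 2.1(b), the conditions $\delta^g\in\mathcal L(x^g)$ amount to at most $6Kh+2Kh/\tau^2\le S$ linear equations. This proves the claim.

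Now sample a multiflow with loads $(x^g)_g$. An incidence that is not live belongs to a shared arc, and it is used with probability at most $2M\tau=1/100$. By Markov's inequality, with probability at least $3/4$ at most $8\omega/100$ such incidences are used. The new value of $\omega$ is then at most $S+8\omega/100\le\omega/2$.

Initially $\omega<\nu^2$, so $2L$ rounds suffice.

### 3.2 Removing merges

The second stage works in an auxiliary DAG $\Gamma$, built from the current paths. For each incidence $(g,e)$ it has a separate arc, the *copy* of $e$ for group $g$. Whenever a path of group $g$ uses $e$ and then immediately $e'$, an arc joins the head of the copy of $e$ to the tail of the copy of $e'$.

The paths lift to $\Gamma$, and source-sink paths of $\Gamma$ project back to paths with the same ends. Different groups occupy disjoint parts of $\Gamma$. There are $2K$ terminals, all of degree one. Every other node has in-degree one or out-degree one.

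A *chain* is a maximal path whose inner nodes have degree two. Replacing each chain of $\Gamma$ by a single arc gives a merge-split graph. Let $N_0$ be the number of chains, and set

$$\sigma=9S,\qquad \ell=2^{21}(M/\eta)^2,\qquad\kappa=\ell^2/32 .$$

The stage ends when $N_0<2^{18}\ell\sigma$. Otherwise, the following round halves $N_0$. It creates no new incidences, so $\omega$ remains at most $4S$.

**The feasible region:** Call the copies of shared arcs *pinned*. There are at most $8S$ of them. Let $\bar x$ be the current load vector on $\Gamma$, so that $1\le\bar x\le u$. Let $X$ be the polytope of Section 2.1 for all commodities in $\Gamma$. Put $U=u+\eta$ and

$$Y=\{y:\ 0\le y\le U,\quad \tau\bar x+y\in X,\quad y_a=(1-\tau)\bar x_a\text{ for all pinned }a\}.$$

For $y\in Y$, let $\mathcal L'(y)$ consist of the members of $\mathcal L(\tau\bar x+y)$ that vanish on the pinned arcs. Every entry of $\tau\bar x+y$ is at least $\tau$. Applying Lemma 2.1 to each group, and allowing for the pinned arcs, we obtain two facts for every $y\in Y$:

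- **(F1)** $\mathcal L'(y)$ has codimension at most $\sigma$ among the circulations of $\Gamma$.
- **(F2)** Any family of more than $\sigma$ arc-disjoint cycles contains a cycle $C$ with $\chi_C\in\mathcal L'(y)$.

Each $y\in Y$ is a flow with value $1-\tau$ at every terminal. Let $H(y)$ be the merge-split graph whose arcs are the chains of the support of $y$. A flow or circulation on this support is constant along each chain, and we view it as a vector on $H(y)$.

**Lemma 3.2.** *In polynomial time we can find $y\in Y$ such that $H(y)$ has at most $N_0/16$ arcs.*

*Proof.* Let $\lambda=2U(2\ell+1)$. For a vector $0\le z\le U$ on the arcs of a merge-split graph $H$, define

$$\Psi_H(z)=\sum_{a}(U^2-z_a^2)+\sum_{a\text{ trunk}}\bigl(\lambda z_a+\kappa(z_a-u)_+^2\bigr).$$

Write $\Psi(y)=\Psi_{H(y)}(y)$.

Suppose the support of $y'$ is contained in that of $y$. Each arc of $H(y')$ is then a path in $H(y)$. If this arc is a trunk, the path runs from a source or merge node of $H(y)$ to a sink or split node, so it contains a trunk of $H(y)$. All terms of the potential are nonnegative, and hence

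$$\Psi(y')\le\Psi_{H(y)}(y'). \tag{5}$$

Start with $y=(1-\tau)\bar x$. Since $y\le u$ and $U\le2M$, we have

$$\Psi(y)\le(U^2+\lambda U)N_0\le24\ell M^2N_0 .$$

No step will increase $\Psi$ or enlarge the support.

Suppose that $H=H(y)$ still has $N>N_0/16$ arcs. Let $T$ be the set of arcs with $y_a=U$. These are trunks, by Lemma 2.2. Each contributes at least $\kappa\eta^2$ to $\Psi(y)$, so

$$|T|\le\frac{768\,(M/\eta)^2}{\ell}N_0\le\frac{N_0}{2048}<\frac N{128}.$$

Also $N\ge2^{14}\ell\sigma$, and $H$ has $2K\le2\sigma$ terminals. Thus Lemma 2.3 applies.

*Case (a).* We are given a space $W$ of circulations of $H$ that vanish on $T$, with $\dim W>\sigma$ and $Q\le0$ on $W$. The function $\Psi_H-Q$ is concave, because $(z-u)_+^2-z^2$ is concave in $z$. So $\Psi_H$ is concave on the polytope $Y\cap(y+W)$. Write $y$ as a convex combination of vertices of this polytope, and choose among them a vertex $y'$ with $\Psi_H(y')\le\Psi_H(y)$.

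By (F1) there is a nonzero $\delta\in W\cap\mathcal L'(y')$. If $y'$ were positive on all arcs of $H$ and less than $U$ outside $T$, then $y'\pm\varepsilon\delta$ would both lie in the polytope for small $\varepsilon$. This is impossible at a vertex. So either the support shrinks, or it is unchanged and $T$ grows.

*Case (b).* We are given more than $\sigma$ disjoint cycles $C_j$, each with one trunk. Orient each against its trunk. Maximize $\sum_j\alpha_j$ subject to $\alpha\ge0$ and

$$y'=y+\sum_j\alpha_j\chi_{C_j}\in Y .$$

The change on $C_j$ lowers the second sum in $\Psi_H$ by at least $\lambda\alpha_j$. It raises the first sum by at most $2U(2\ell+1)\alpha_j=\lambda\alpha_j$. Hence $\Psi_H(y')\le\Psi_H(y)$.

Suppose that $y'$ is positive on all arcs of $H$. By Lemma 2.2 it is less than $U$ on every arc that is not a trunk. By (F2), some $\chi_{C_j}$ lies in $\mathcal L'(y')$. We could then increase $\alpha_j$, contrary to optimality. So the support shrinks.

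In both cases we replace $y$ by $y'$, and (5) shows that $\Psi$ does not increase. The support can shrink at most $N_0$ times, and in between $T$ can grow at most $N_0$ times. So the process ends after $O(N_0^2)$ steps.

The polytopes involved are projections of linear programs of polynomial size in the arc flows of the commodities. Their vertices, and decompositions into vertices, can be computed in polynomial time [12]. The current $y$ enters these programs only through the right-hand side. Its common denominator therefore grows by only polynomially many bits per step. □

**Sampling:** Take $y$ from Lemma 3.2 and sample a multiflow with loads $\tau\bar x+y$. In this multiflow, the total load of each shared arc of $G$ is unchanged. Every other arc in use has a single copy, with load at most $\tau u+U\le u+2\eta$. So we may require the sampled paths to have congestion at most $u+3\eta$ in $G$.

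A chain of $\Gamma$ outside the support of $y$ is used with probability at most $\tau u\le1/100$. With probability at least $3/4$, at most $N_0/25$ such chains are used.

To count the new chains, define the *excess* of a graph as $\sum_v(\deg(v)-2)_+$. The support of $y$ has excess at most $2N_0/16$. Adding a chain of $\Gamma$ raises the excess by at most 2, and deleting arcs does not raise it. The new auxiliary graph, which is the union of the sampled paths, thus has excess at most $N_0/8+2N_0/25$. Its number of chains is at most $K$ plus $3/2$ times its excess, that is, at most

$$K+\frac{3N_0}{16}+\frac{3N_0}{25}\le\frac{N_0}2 .$$

Initially $N_0\le K(2n+1)\le4\nu^2$, so $4L$ rounds suffice.

**The guarding set:** When the stage ends, put all shared arcs into $A$. For each chain that contains a copy of an arc of $G$, add one such arc of $G$ to $A$.

If an arc $e$ in use is not shared, then it has a single copy. Every path through $e$ traverses the whole chain containing that copy, and hence the arc chosen for that chain. So $A$ guards the paths, and

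$$|A|\le4S+2^{18}\ell\sigma=O(KhL^8).$$

This proves Theorem 3.1. □

### 3.3 Rounding

By adding isolated nodes we may assume that $n$ exceeds a suitable constant. Set $\nu=n^4$, and define $L$ and $M$ as in Theorem 3.1. If $B>L$, replace $B$ by $L$. This is harmless because $\Lambda^{1/L}=O(1)$.

We first reduce to $k\le n^2$. Combine parallel arcs, adding their capacities, so that there are $m\le n^2$ arcs. Take a basic optimal solution of the relaxation. Including slack variables, it has at most $k+m$ positive variables. Each pair has a positive variable among its own slack and path variables. So all but $m$ pairs are either unrouted or fully routed on a single path.

If these integral paths account for half of OPT, we output them. Otherwise we keep only the remaining pairs. We may then also truncate the capacities at $n^2$.

**Lemma 3.3.** *Under these assumptions, given a feasible solution with total flow $\Phi=\sum_Pf(P)$, we can route $\Omega(\Phi/\Lambda^{1/B})$ pairs in expectation.*

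*Proof.* If $\Phi<1$ it suffices to route one pair, so assume $\Phi\ge1$. Replace each arc $e$ by $\lfloor c(e)/B\rfloor$ parallel arcs of capacity $B$, and divide its flow evenly among them. There are now at most $\nu$ arcs, each carrying at most $2B$.

Let $\rho=\lfloor M/(4B)\rfloor$, so that $\rho\ge M/(8B)\ge16$. For each pair make $\rho$ independent trials. A trial picks each path $P$ of the pair with probability $f(P)$, and otherwise picks nothing.

Every arc has expected load at most $M/2$. By (4), the congestion is at most $M$ with probability at least $3/4$. By Chebyshev's inequality, the number $K$ of paths picked is at least $\rho\Phi/2$ with probability at least $3/4$. Repeat until both events hold.

Since $K\le Mk\le\nu$, Theorem 3.1 applies. It gives $K$ paths, at most $\rho$ for each pair, with congestion at most $2M$ and with a guarding set $A$. Put

$$\Lambda_0=\max\{1,\,2M|A|/K\}=O(\min\{K,\sqrt n\}L^{11})=O(\Lambda).$$

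The average number of arcs of $A$ on a path is at most $\Lambda_0$.

Select each path independently with probability $q=1/(200\rho\Lambda_0^{1/B})$. Discard a selected path if another path for the same pair is selected. Discard it also if one of its arcs in $A$ lies on at least $B$ other selected paths. Because $A$ is a guarding set, the surviving paths have congestion at most $B$ and form a feasible solution.

Condition on the selection of a given path. It is discarded for the first reason with probability at most $\rho q\le1/200$. A given arc of $A$ causes it to be discarded with probability at most

$$\frac{(2Mq)^B}{B!}\le\frac{(0.08\,e)^B}{\Lambda_0}\le\frac1{4\Lambda_0}.$$

The expected number of survivors is therefore at least

$$q\Bigl(K-\frac K{200}-\frac K4\Bigr)\ge\frac{qK}2\ge\frac{\Phi}{800\Lambda_0^{1/B}}.\qquad\square$$

This proves Theorem 1.1 for unit weights.

**Weighted case:** Let $w$ be the largest weight of a pair with positive flow. Pairs of weight less than $w/k$ contribute at most $w$ to the relaxation, and we can collect $w$ by routing a single pair. Since $k\le n^2$, the other pairs fall into $O(\log n)$ classes within which weights differ by a factor of at most two. Apply Lemma 3.3 to the class with the largest contribution, and output the better of the two solutions. This completes the proof of Theorem 1.1. □

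**Unsplittable flow:** To prove Corollary 1.2, call a demand *small* if it is at most $\min_ec(e)/(24\ln n)$.

Let each pair with a small demand independently select path $P$ with probability $f(P)/4$. Keep a selected path if, on each of its arcs $e$, the other selected demands total at most $c(e)/2$. The resulting routing is feasible. By the Chernoff bound, each arc fails this test with probability at most $n^{-2}$. So in expectation we obtain a constant fraction of the contribution of the small demands.

The other demands fall into $O(\log\log n)$ ranges $(d/2,d]$ with $d\le\max_id_i$. For one range, consider capacitated EDP with capacities $\lfloor c(e)/d\rfloor\ge B$. One quarter of the flow of these pairs is feasible for its relaxation, and each of its integral solutions is feasible for UFP. Apply Theorem 1.1 to every range and output the best solution found. □

## 4 Proof of Theorem 1.3

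Let $\Delta=n^{B/(B+1)}$ and take an optimal solution $f$. Suppose first that paths with at most $\Delta$ arcs contribute at least OPT/2.

Put $\gamma=2e\,n^{1/(B+1)}$. Each pair independently selects at most one of its short paths, choosing $P$ with probability $f(P)/\gamma$. Keep a selected path if each of its arcs $a$ lies on fewer than $c(a)$ other selected paths. A given arc fails this test with probability at most

$$\frac{(c(a)/\gamma)^{c(a)}}{c(a)!}\le(e/\gamma)^B\le\frac1{2\Delta}.$$

We thus obtain a feasible routing of expected weight at least $\mathrm{OPT}/(4\gamma)$.

Otherwise, paths with more than $\Delta$ arcs contribute at least OPT/2. By averaging, the paths through some node $v$ contribute at least $\mathrm{OPT}\cdot\Delta/(2n)=\mathrm{OPT}/(2n^{1/(B+1)})$.

Take two copies $G_1$ and $G_2$ of $G$ and identify their copies of $v$. In both copies give arc $a$ capacity $\lfloor c(a)/2\rfloor$, which is at least $c(a)/3$ because $B\ge2$. For each pair $i$, add a return arc of capacity one and profit $w_i$ from $t_i$ in $G_2$ to $s_i$ in $G_1$.

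Send one third of the flow of each path through $v$ along its initial part in $G_1$, its final part in $G_2$, and its return arc. This is a feasible nonnegative circulation. Since the capacities are integers, there is an integral one with at least the same profit.

For the pairs whose return arcs it uses, this circulation supplies paths from their sources to $v$ in $G_1$, and paths from $v$ to their sinks in $G_2$. Concatenating them and removing closed subwalks gives a feasible routing in $G$ of weight at least $\mathrm{OPT}/(6n^{1/(B+1)})$. □

## 5 Conclusions

In DAGs with capacities at least $B$, the flow relaxation for EDP has integrality gap $\tilde O(n^{1/(2B)})$. The exponent is optimal for $B=1$, but we do not know whether it is optimal for $B\ge2$. We have not tried to minimize the power of $\log n$, and it would be interesting to remove it.

The essential use of acyclicity is in Lemma 2.1, where two paths have a single last common node. Paths that meet many times in opposite orders defeat that argument. For directed graphs with cycles and $B\ge2$, we leave open whether the exponent $1/(B+1)$ can be lowered to $1/(2B)$.
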